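# How Unstable Is Each Adversary? Tight Stability of Adversarial Training for Single and Multiple Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$, $\ell_2$ and $\ell_\infty$ adversaries create different kinks in the loss of a linear model. General stability bounds for nonsmooth convex losses do not distinguish them: $T$ steps of size $\alpha$ incur an extra term $\alpha\sqrt T$ in every case. We determine the exact order of this term for every finite set of $\ell_p$ adversaries, on a class of convex losses that contains linear classification. It is $\alpha$ for $\ell_2$, and $\alpha(1+\sqrt{\alpha\beta T})$ for $\ell_\infty$, where $\beta$ is the smoothness of the underlying loss. Averaging these two attacks adds $\alpha T^{1/3}$. Taking their union gives $\alpha\sqrt T$, already in dimension three. Every other $\ell_p$ adversary gives $\alpha\sqrt T$ on its own. Training against several perturbations can therefore be polynomially less stable than training against any one of them. We also construct a problem on which $\ell_1$ adversarial training has a constant generalization gap, while the gaps of $\ell_2$ and $\ell_\infty$ training vanish.

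## 1 Introduction

Adversarial training against one type of perturbation often gives little protection against another. Tramèr and Boneh (2019) therefore proposed adversarial training for multiple perturbations (ATMP). It minimizes either the average of several adversarial losses (AVG) or their maximum (WST).

Xiao et al. (2022a) observed that ATMP is much less stable in experiments than training against a single attack. In a case study of linear models, they located the kinks that each adversary creates. The $\ell_2$ loss has a kink at the origin, the $\ell_\infty$ loss on the coordinate hyperplanes, and the $\ell_1$ loss where the largest coordinates tie in magnitude. Their stability theorems, however, concern smooth adversarial losses, so the cost of these kinks was left undetermined. This suggests a question:

> *How much instability does each adversary cause, and can combining adversaries cause more than any of them does alone?*

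The general nonsmooth theory does not answer it. The bound $O(\alpha\sqrt T+\alpha T/n)$ of Bassily et al. (2020) is tight for Lipschitz convex losses. Xiao et al. (2022b) showed that the $\sqrt T$ term persists for approximately smooth losses, in proportion to the size of the gradient jump. But attack sets with the same Euclidean radius have the same maximal jump.

We answer the question with matching upper and lower bounds. For $n$ examples and attacks of Euclidean radius at most $\rho$, the worst-case stability is $\Theta(\alpha T/n+\sigma)$, with $\sigma$ as in Table 1.

| Training against | Extra term $\sigma$ | Steps |
|---|---|---|
| $\ell_2$ | $\rho\alpha$ | $n$ |
| $\ell_\infty$ | $\rho\alpha(1+\sqrt{\alpha\beta T})$ | $n^{5/4}$ |
| AVG of $\ell_2$ and $\ell_\infty$ | $\rho\alpha(T^{1/3}+\sqrt{\alpha\beta T})$ | $n^{3/2}$ |
| WST of $\ell_2$ and $\ell_\infty$ | $\rho\alpha\sqrt T$ | $n^2$ |
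| Any set containing some $p\notin\{2,\infty\}$ | $\rho\alpha\sqrt T$ | $n^2$ |

**Table 1.** The last column is the number of steps at which the stability analysis certifies excess risk $O(n^{-1/2})$. The general nonsmooth bound gives $n^2$ in every row.

Our contributions are the following.

1. We prove dimension-free stability bounds that improve on $\alpha\sqrt T$ for $\ell_2$ training, $\ell_\infty$ training and their average. They require no strong concavity and no change to the algorithm.
2. We prove that every row of Table 1 is tight. In particular, AVG and WST have different stability exponents for the same two attacks.
3. We show that the choice of adversary can decide whether training overfits.

## 2 Related Work

**Stability of adversarial training.** Hardt et al. (2016) proved the bound $O(\alpha T/n)$ for smooth convex losses. Farnia and Ozdaglar (2021) treated strongly concave inner problems. Bassily et al. (2020) settled the general nonsmooth case, with a lower bound in dimension $\min\{T,\alpha^{-2}\}$. Xing et al. (2021) and Xiao et al. (2022b) developed such bounds for adversarial losses. Tian and Mao (2025) bounded generalization through the expansiveness of the attack map. Stability can also be improved by changing the algorithm, through noise (Xing et al., 2021) or a Moreau envelope (Xiao et al., 2024). We study the unchanged algorithm, and know of no earlier tight separation between attack norms for it.

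**Multiple perturbations.** Methods for ATMP include those of Tramèr and Boneh (2019), multi-steepest descent (Maini et al., 2020), and the random choice of an attack at each step (Madaan et al., 2021). The closest work is Xiao et al. (2022a), from which our question comes.

**Overfitting in convex optimization.** Feldman (2016) used codes to build convex losses without uniform convergence. Amir et al. (2021), Schliserman et al. (2024), Livni (2024), and Burla and Livni (2026) made gradient descent overfit on related losses. Theorem 6.2 adapts these ideas. Its new feature is that the only nonsmooth term is the data-independent norm created by the adversary.

## 3 Preliminaries of Adversarial Training for Multiple Perturbations

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. For $p\in[1,\infty]$ with dual exponent $q$, let
$$
r_p(\theta)=\max_{\|\delta\|_p\le\epsilon_p}\langle\delta,\theta\rangle=\epsilon_p\|\theta\|_q,
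\qquad
\rho_p=\epsilon_p\max\{1,d^{1/2-1/p}\}.
$$
Thus $\rho_p$ is the Euclidean radius of the attack set, and $r_p$ is $\rho_p$-Lipschitz.

**Assumption 3.1.** The loss of an example $z$ under a perturbation $\delta$ is $\phi_z(\theta,\langle\delta,\theta\rangle)$. The function $\phi_z(\theta,s)$ is jointly convex, has a $\beta$-Lipschitz gradient with $\beta>0$, and satisfies
$$
\|\nabla_\theta\phi_z\|\le1,\qquad 0\le\partial_s\phi_z\le1 .
$$
All radii satisfy $\rho_p\le\rho$, where $0<\rho\le1/2$.

The $\ell_p$ adversarial loss is then $h^p(\theta,z)=\phi_z(\theta,r_p(\theta))$. Fix a finite set $\Pi\subset[1,\infty]$ of attacks.

**Worst-case perturbation (WST).** The loss is $h^{wst}(\theta,z)=\phi_z(\theta,\max_{p\in\Pi}r_p(\theta))$.

**Average of all perturbations (AVG).** The loss is $h^{avg}=|\Pi|^{-1}\sum_{p\in\Pi}h^p$.

**Algorithm.** Given $S=(z_1,\dots,z_n)$, adversarial training runs
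$$
\theta_{t+1}=\theta_t-\alpha\sum_{i=1}^n\pi_{t,i}\nabla h(\theta_t,z_i).\tag{3.1}
$$
For one attack or a union, $\nabla h$ means $\nabla_\theta\phi_z+(\partial_s\phi_z)\delta$, where $\delta$ is an optimal attack. For AVG these vectors are averaged. The probability vectors $\pi_t$ are independent of the data, and $\mathbb E\pi_{t,i}=1/n$. This covers SGD and full-batch descent.

Let $R_S$ and $R_{\mathcal D}$ be the empirical and population risks of $h$. Let $\theta_t'$ be the run, with the same initialization and randomness, on a sample $S'$ differing from $S$ in one example.

## 4 Smoothness Analysis

**Case study: linear classification.** Let $z=(x,y)$ with $\|x\|\le1$ and $y=\pm1$. Let $\ell$ be convex, with $0\le\ell'\le1$ and $\ell'$ being $\beta/2$-Lipschitz. The logistic loss is an example. Then
$$
\max_{\|\delta\|_p\le\epsilon_p}\ell(-y\langle\theta,x+\delta\rangle)
=\ell\big(-y\langle\theta,x\rangle+r_p(\theta)\big).
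$$
So Assumption 3.1 holds with $\phi_z(\theta,s)=\ell(-y\langle\theta,x\rangle+s)$. The assumption also allows smooth convex penalties and mixtures of clean and adversarial losses. It does not cover squared-loss regression, which has further kinks at zero residuals.

**The two exceptional adversaries.** The $\ell_2$ attack map is co-coercive, with a constant that improves as the parameters move apart.

**Lemma 4.1.** *If $\rho_2>0$, $m\in\partial r_2(\theta)$ and $m'\in\partial r_2(\theta')$, then*
$$
\langle\theta-\theta',m-m'\rangle\ge\frac{\|\theta-\theta'\|}{2\rho_2}\|m-m'\|^2 .
$$

The $\ell_\infty$ attack has no such property. Instead, its iterates always stay close to those of a smoothed attack. Let
$$
H(\xi)=\min_u\Big\{r_\infty(u)+\frac{\|u-\xi\|^2}{14\alpha}\Big\}.
$$
This Huber function is convex and has a $1/(7\alpha)$-Lipschitz gradient.

**Lemma 4.2.** *Let $g_t\in\mathbb R^d$ and $c_t\in[0,1]$ be arbitrary. Suppose that $\xi_0=\theta_0$, $v_t\in\partial r_\infty(\theta_t)$, and*
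$$
\theta_{t+1}=\theta_t-\alpha(g_t+c_tv_t),\qquad
\xi_{t+1}=\xi_t-\alpha(g_t+c_t\nabla H(\xi_t)).
$$
*Then, for all $t$,*
$$
\|\theta_t-\xi_t\|\le9\alpha\rho_\infty,\qquad |r_\infty(\theta_t)-H(\xi_t)|\le13\alpha\rho_\infty^2 .
$$

The proofs are in Appendices A.1 and A.2. The time-independent bound in Lemma 4.2 is in the spirit of the perceptron cycling theorem (Block and Levin, 1970). We use $\xi_t$ only as an auxiliary sequence, as in perturbed iterate analysis (Mania et al., 2017).

## 5 Stability-based Excess Risk Analysis

Below, $C$ is an absolute constant, and an absent attack has radius zero.

**Theorem 5.1 (Upper bounds).** *Under Assumption 3.1, let $\alpha\le1/\beta$ and $t\le T$. Ties between optimal attacks may be broken arbitrarily.*

*(a) For AVG with $\Pi\subseteq\{2,\infty\}$,*
$$
\mathbb E\|\theta_t-\theta_t'\|\le
C\alpha\Big(\rho+\rho_\infty\sqrt{\alpha\beta T}+(\rho_2\rho_\infty^2T)^{1/3}+\frac Tn\Big).
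$$

*(b) For AVG or WST with any $\Pi$,*
$$
\mathbb E\|\theta_t-\theta_t'\|\le C\alpha\Big(\rho\sqrt T+\frac Tn\Big).
$$

The proof is in Appendix A.3. Part (b) is a routine refinement of Bassily et al. (2020), and part (a) is the new bound. Its cube-root term vanishes if either attack is removed, so it measures an interaction between the two adversaries.

The proof allows any data-independent probability weights on the attacks in AVG, varying with time. It therefore covers randomly chosen attacks, and per-attack step sizes fixed in advance.

**Risk decomposition.** Let $\theta^*$ minimize $R_{\mathcal D}$, let $D=\|\theta_0-\theta^*\|$, and let $\bar\theta=T^{-1}\sum_{t<T}\theta_t$. We use two standard facts for $L$-Lipschitz convex losses; here $L=3/2$.

- The expected generalization gap $\mathcal E_{gen}$ is at most $L$ times the largest expected distance between outputs on neighboring samples (Hardt et al., 2016).
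- With full batches or independently sampled batches, $\mathbb E[R_S(\bar\theta)-R_S(\theta^*)]\le D^2/(2\alpha T)+L^2\alpha/2$ (Nemirovski et al., 2009).

Together with Theorem 5.1, they give
$$
\mathbb ER_{\mathcal D}(\bar\theta)-R_{\mathcal D}(\theta^*)
\le\frac{D^2}{2\alpha T}+C\Big(\alpha+\frac{\alpha T}{n}+\sigma\Big).\tag{5.1}
$$
Fix $D,\beta,\rho>0$. The right side is $O(n^{-1/2})$ exactly when $\alpha T=\Theta(\sqrt n)$ and $\alpha+\sigma=O(n^{-1/2})$. Solving for the smallest $T$ gives the last column of Table 1.

## 6 Lower Bounds

### 6.1 Tightness of the stability bounds

We now use full batches and the usual conventions: the attack is $\delta=0$ at $\theta=0$, and the $\ell_\infty$ attack has $\operatorname{sign}(0)=0$. No other ties occur in our examples.

**Theorem 6.1 (Exact order of stability).** *Fix $\Pi$ and either AVG or WST. Let $\alpha\le1/\beta$, $T\ge12$ and $n\ge1$. Then*
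$$
\sup\|\theta_T-\theta_T'\|=\Theta\Big(\frac{\alpha T}{n}+\sigma\Big),
$$
*with $\sigma$ as in Table 1 and constants depending only on $\Pi$. The supremum is over dimensions, initializations, neighboring samples, and losses and radii satisfying Assumption 3.1. The same order holds for the uniform stability $\sup|h(\theta_T,z)-h(\theta_T',z)|$.*

The proof is in Appendix A.4. All its examples start within $2\alpha\rho$ of the origin. All use a linear loss, except that the term $\sqrt{\alpha\beta T}$ also needs a smooth penalty.

Most of the examples share one mechanism. The training loss is flat along a direction $x$, and one run rests on this line. In the other run, the changed example starts an oscillation of size $\rho\alpha$ in a second direction $y$. The adversary determines how this oscillation pushes $x$:

- Under $\ell_\infty$ alone, the coordinates interact only through the smooth part of the loss.
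- Under AVG, the Euclidean norm adds a drift of order $(\rho\alpha)^3/x^2$ per step. This integrates to $\rho\alpha T^{1/3}$.
- Under WST, the oscillation keeps a different attack active. This sustains a drift of order $\rho\alpha/\sqrt T$ for $T$ steps.

### 6.2 The choice of adversary can decide overfitting

**Theorem 6.2.** *Let $T\ge\max\{n,12\}$. There are a distribution, a loss $\phi_z(\theta,s)=f(\theta,z)+s$ satisfying Assumption 3.1 in dimension $O(T)$, and an initialization of norm $O(\rho\alpha\sqrt T)$ with the following property. For every sample of size $n$, full-batch $\ell_1$ adversarial training with radius $\rho$ satisfies*
$$
R_{\mathcal D}(\theta_T)-R_S(\theta_T)\ge c\min\{\beta\rho^2\alpha^2T,\ \rho\alpha\sqrt T\},
$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix A.5. Take $T=n$ and $\alpha=n^{-1/2}$, with $\beta$ and $\rho$ fixed. Then $\ell_1$ training has a constant gap. On the same problem and with the same Euclidean radius, Theorem 5.1 bounds $\mathcal E_{gen}$ by $O(n^{-1/2})$ for $\ell_2$, by $O(n^{-1/4})$ for $\ell_\infty$, and by $O(n^{-1/6})$ for their average.

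Here $f$ is a general smooth convex function. Linear classifiers of bounded norm generalize by uniform convergence, however unstable their training is (Yin et al., 2019).

## 7 Conclusion

For the losses considered here, $\ell_2$ and $\ell_\infty$ are the only $\ell_p$ adversaries that can avoid the worst-case instability of nonsmooth optimization. Their average loses part of this advantage, and their union loses all of it. Our matching lower bounds concern the stability of full-batch training. We have not determined the exact generalization gap in each row.

## A Proofs

### A.1 Proof of Lemma 4.1

If $\theta\ne0$, then $\theta=\|\theta\|m/\rho_2$ and $\|m'\|\le\rho_2=\|m\|$. Hence
$$
\langle\theta,m-m'\rangle=\frac{\|\theta\|}{\rho_2}\big(\|m\|^2-\langle m,m'\rangle\big)\ge\frac{\|\theta\|}{2\rho_2}\|m-m'\|^2 .
$$
This also holds at $\theta=0$. Add the corresponding inequality for $\theta'$ and use $\|\theta\|+\|\theta'\|\ge\|\theta-\theta'\|$. ∎

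### A.2 Proof of Lemma 4.2

Write $\epsilon=\epsilon_\infty$ and $a=\alpha\epsilon$. The derivative $\partial_jH(\xi)$ is $\xi_j/(7\alpha)$ clipped to $[-\epsilon,\epsilon]$. Fix $j$ and put $e_t=\theta_{t,j}-\xi_{t,j}$. Then
$$
e_{t+1}=e_t-\alpha c_t\big(v_{t,j}-\partial_jH(\xi_t)\big),\qquad |e_{t+1}-e_t|\le2a .
$$
Suppose $e_t>7a$. If $\theta_{t,j}>0$, then $v_{t,j}=\epsilon$. Otherwise $\xi_{t,j}<-7a$, so $\partial_jH(\xi_t)=-\epsilon$. In both cases $0<e_{t+1}\le e_t$. The case $e_t<-7a$ is symmetric.

By induction, $|e_t|\le9a$. This proves the first claim, since $\rho_\infty=\epsilon\sqrt d$. The second follows because $r_\infty$ is $\rho_\infty$-Lipschitz and $0\le r_\infty-H\le\frac72\alpha\rho_\infty^2$. ∎

### A.3 Proof of Theorem 5.1

Let $F$ be convex and $\rho$-Lipschitz, with subgradients $v,v'$ at $\theta,\theta'$. For $c,c'\ge0$ and $c_0=\min\{c,c'\}$,
$$
\begin{aligned}
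\langle\theta-\theta',cv-c'v'\rangle&\ge(c-c')\big(F(\theta)-F(\theta')\big)+c_0\langle\theta-\theta',v-v'\rangle,\\
\|cv-c'v'\|&\le\rho|c-c'|+c_0\|v-v'\| .
\end{aligned}\tag{A.1}
$$
Indeed, by symmetry assume $c\ge c'$, and write $cv-c'v'=(c-c')v+c'(v-v')$.

Also, for nonnegative numbers, the recursion $x_{s+1}\le\sqrt{x_s^2+A_s}+B_s$ on $t_0\le s<t$ implies
$$
x_t\le\Big(x_{t_0}^2+\sum_s A_s\Big)^{1/2}+\sum_s B_s.\tag{A.2}
$$
This follows by induction from $\sqrt{(u+v)^2+A}\le\sqrt{u^2+A}+v$.

Fix the randomness of the algorithm, and let $i_0$ be the index at which $S$ and $S'$ differ.

**Part (a), step 1: the auxiliary runs.** At step $t$, let $\omega$ be the weight of the $\ell_\infty$ attack, and define
$$
\Phi(\theta,s,\tilde s)=\sum_i\pi_{t,i}\big[\omega\phi_{z_i}(\theta,s)+(1-\omega)\phi_{z_i}(\theta,\tilde s)\big].
$$
This function is convex and $\beta$-smooth. Put $X=(\theta_t,r_\infty(\theta_t),r_2(\theta_t))$ and $(u,c,b)=\nabla\Phi(X)$, so that $c,b\in[0,1]$. Since subdifferentials are convex, (3.1) has the form
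$$
\theta_{t+1}=\theta_t-\alpha(u+cv+bm),\qquad v\in\partial r_\infty(\theta_t),\quad m\in\partial r_2(\theta_t).
$$
Define $\xi_0=\theta_0$ and
$$
\xi_{t+1}=\xi_t-\alpha G,\qquad G=u+c\nabla H(\xi_t)+bm.
$$
Define $X'$, $m'$ and $\xi_t'$ in the same way from the run on $S'$. Lemma 4.2 applies to both runs.

Now let $(u',c',b')=\nabla\Phi(X')$, using the function $\Phi$ of the sample $S$, and let $G'=u'+c'\nabla H(\xi_t')+b'm'$. The actual direction of the step from $\xi_t'$ differs from $G'$ by at most $3\pi_{t,i_0}$. Thus $\Xi_t=\xi_t-\xi_t'$ satisfies
$$
\|\Xi_{t+1}\|\le\|\Xi_t-\alpha(G-G')\|+3\alpha\pi_{t,i_0}.\tag{A.3}
$$

**Step 2: one update.** Put $\Delta=\theta_t-\theta_t'$, $E=18\alpha\rho_\infty$, $c_0=\min\{c,c'\}$, $b_0=\min\{b,b'\}$, and
$$
W=\|\nabla\Phi(X)-\nabla\Phi(X')\|,\quad V=\|\nabla H(\xi_t)-\nabla H(\xi_t')\|,\quad M=\|m-m'\|.
$$
By Lemma 4.2, $\|\Delta-\Xi_t\|\le E$. Moreover, $H(\xi_t)-H(\xi_t')$ is within $26\alpha\rho_\infty^2\le E$ of $r_\infty(\theta_t)-r_\infty(\theta_t')$. Using (A.1) and co-coercivity of $\nabla H$, we obtain
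$$
\begin{aligned}
\langle\Xi_t,u-u'\rangle&\ge\langle\Delta,u-u'\rangle-EW,\\
\langle\Xi_t,c\nabla H(\xi_t)-c'\nabla H(\xi_t')\rangle&\ge(c-c')\big(r_\infty(\theta_t)-r_\infty(\theta_t')\big)-EW+7\alpha c_0V^2,\\
\langle\Xi_t,bm-b'm'\rangle&\ge(b-b')\big(r_2(\theta_t)-r_2(\theta_t')\big)+b_0\langle\Delta,m-m'\rangle-E(W+b_0M).
\end{aligned}
$$
The first terms on the right sum to $\langle X-X',\nabla\Phi(X)-\nabla\Phi(X')\rangle$, which is at least $W^2/\beta$ by co-coercivity.

By (A.1), $\rho\le1/2$ and Cauchy–Schwarz, $\|G-G'\|\le\sqrt{3/2}\,W+c_0V+b_0M$. The inequality $(x+y)^2\le\frac76x^2+7y^2$ then gives
$$
\|G-G'\|^2\le\tfrac74W^2+14c_0V^2+14b_0M^2 .
$$
When we expand the square in (A.3), the terms in $V^2$ cancel. Since $\alpha\beta\le1$,
$$
\|\Xi_t-\alpha(G-G')\|^2-\|\Xi_t\|^2
\le-\frac{\alpha W^2}{4\beta}+6\alpha EW+b_0Q
\le36\alpha\beta E^2+b_0Q,\tag{A.4}
$$
where
$$
Q=-2\alpha\langle\Delta,m-m'\rangle+2\alpha EM+14\alpha^2M^2 .
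$$

**Step 3: the interaction term.** Monotonicity and $M\le2\rho$ always give $Q\le128\alpha^2\rho^2$. Let
$$
\Lambda=56\alpha\rho+\alpha(\rho_2\rho_\infty^2T)^{1/3}.
$$
Suppose $\|\Xi_t\|\ge\Lambda$. Then $\|\Delta\|\ge\Lambda/2\ge28\alpha\rho_2$. If $\rho_2=0$, then $Q=0$. Otherwise Lemma 4.1 gives
$$
Q\le-\frac{\alpha\|\Delta\|}{2\rho_2}M^2+2\alpha EM
\le\frac{2\alpha\rho_2E^2}{\|\Delta\|}
\le\frac{1296\,\alpha^3\rho_2\rho_\infty^2}{\Lambda}
\le\frac{1296\,\Lambda^2}{T}.
$$
Given $t\le T$, let $t_0\le t$ be the last time at which $\|\Xi_{t_0}\|<\Lambda$. It exists because $\Xi_0=0$. Applying (A.2)–(A.4) from $t_0$ gives
$$
\|\Xi_t\|\le\big(1297\Lambda^2+128\alpha^2\rho^2+36\alpha\beta TE^2\big)^{1/2}+3\alpha\sum_{s<T}\pi_{s,i_0}.
$$
Add $E$ to pass to $\|\theta_t-\theta_t'\|$, and take expectations.

**Part (b).** Consider one function $\phi_z(\theta,r(\theta))$, where $r$ is $r_p$ or $\max_pr_p$. Let $g,g'$ be its update directions at $\theta,\theta'$. Let $W$ be the distance between the corresponding gradients of $\phi_z$. By (A.1),
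$$
\langle\theta-\theta',g-g'\rangle\ge W^2/\beta,\qquad
\|g-g'\|^2\le\big(\sqrt{5/4}\,W+2\rho\big)^2\le2W^2+28\rho^2 .
$$
So one step increases the squared distance by at most $28\alpha^2\rho^2$. Averaging over examples and attacks gives
$$
\|\theta_{t+1}-\theta_{t+1}'\|\le\big(\|\theta_t-\theta_t'\|^2+28\alpha^2\rho^2\big)^{1/2}+3\alpha\pi_{t,i_0}.
$$
Apply (A.2) and take expectations. ∎

### A.4 Proof of Theorem 6.1

The upper bounds follow from Theorem 5.1. For the lower bounds we use $\phi_z(\theta,s)=s-\langle z,\theta\rangle$ with $\|z\|\le1$, adding a penalty only in Case 2. Then $h(\theta,z)=r(\theta)-\langle z,\theta\rangle$, where $r$ is the average or maximum of the $r_p$.

It suffices to bound distances. Indeed, for one of the two test points $z=\pm(\theta_T-\theta_T')/\|\theta_T-\theta_T'\|$, the two losses differ by at least $\|\theta_T-\theta_T'\|$.

Let $S$ consist of $n$ copies of a vector $z$ with $\|z\|\le1/2$. Let $S'$ replace one copy by $z+n\nu w$, where $\nu>0$ is small. The two runs are
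$$
\theta_{t+1}=\theta_t+\alpha(z-\nabla r(\theta_t)),\qquad
\theta_{t+1}'=\theta_t'+\alpha(z+\nu w-\nabla r(\theta_t')).
$$

**Fact A (separation at the origin).** Suppose $\nabla r(z)=z$ and $\theta_0=-2\alpha z$. The map $\nabla r$ is odd and invariant under positive scaling. Hence $\theta_1=0$ and $\theta_t=\alpha z$ for $t\ge2$, whereas $\theta_1'=\alpha\nu w$. Define
$$
\vartheta_2=\alpha(z-\nabla r(w)),\qquad \vartheta_{t+1}=\vartheta_t+\alpha(z-\nabla r(\vartheta_t)).
$$
If $\nabla r$ is continuous at $\vartheta_2,\dots,\vartheta_{T-1}$, then $\theta_T'\to\vartheta_T$ as $\nu\downarrow0$. Continuity within a subspace containing the runs is enough.

**Fact B (oscillation).** Suppose $y_0=0$ and
$$
y_{t+1}=(1-\lambda_t)y_t-a\operatorname{sign}(y_t)+\alpha\nu,\qquad \lambda_t\in[0,1],\quad 0<\alpha\nu\le a/2 .
$$
By induction, $|y_t|\le3a/2$. If $y_t\ne0$, then $|y_t-y_{t+1}|\ge a/2$. If $y_t=0$, then $y_{t+1}\ne0$. So any three consecutive times include one with $|y_t|\ge a/4$. At least $T/6$ such times lie in $\{1,\dots,T-1\}$.

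**Case 1: the terms $\rho\alpha$ and $\alpha T/n$.** Take $d=1$ and all radii equal to $\rho$, so that $r=\rho|\theta|$. Let $z=\rho$. Fact A with $w=-1$ gives $\vartheta_T=2\alpha\rho$ and $\theta_T=\alpha\rho$.

For the second term, start at zero and replace one example by $1$. The final distance is $(1-\rho)\alpha T/n$.

**Case 2: the term $\rho\alpha\sqrt{\alpha\beta T}$.** By Case 1 we may assume $\alpha\beta T\ge256$. Put $\gamma=(\alpha\beta T)^{-1/2}\le1/16$.

Take $d=2$ and $r=\epsilon\|\theta\|_1$, with $\epsilon=\rho/\sqrt8$. This arises for $\ell_\infty$ alone with $\rho_\infty=\rho/2$, and for AVG with $\rho_\infty=\rho$, $\rho_2=0$. Let $a=\alpha\epsilon$, $z=(\epsilon,0)$, $w=(0,1)$ and $\theta_0=0$. Add to the training losses the penalty
$$
\psi(y-\gamma x)+\psi(-y-\gamma x),\qquad \psi'(u)=\tfrac\beta4\min\{u_+,2a\},
$$
where $\theta=(x,y)$. It is convex, $\beta$-smooth and $\frac14$-Lipschitz, so Assumption 3.1 holds.

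The run on $S$ stays at $(a,0)$ from time $1$. The run $(x_t,y_t)$ on $S'$ has $x_1=a$ and, for $t\ge1$,
$$
x_{t+1}=x_t+\alpha\gamma\psi'(|y_t|-\gamma x_t)\ge x_t .
$$
Fact B applies because $\alpha\psi'(|y_t|-\gamma x_t)\le|y_t|/4$.

If $x_T\ge a/(8\gamma)$, then $x_T-a\ge a/(16\gamma)$. Otherwise $\gamma x_t\le a/8$ throughout, and at least $T/6$ steps increase $x_t$ by at least $\alpha\gamma\beta a/32$. In both cases,
$$
x_T-a\ge\frac{a}{192\gamma}=\Omega\big(\rho\alpha\sqrt{\alpha\beta T}\big).
$$

**Case 3: AVG of $\ell_2$ and $\ell_\infty$.** Take $d=2$ and $\rho_2=\rho_\infty=\rho$. Then $r=b\|\theta\|+\epsilon\|\theta\|_1$, with $b=\rho/2$ and $\epsilon=\rho/\sqrt8$. Let $z=(b+\epsilon,0)$, $w=(0,1)$ and $\theta_0=0$.

From time $1$, the run on $S$ stays at $(x_1,0)$, where $x_1=\alpha(b+\epsilon)\le\alpha\rho$. The run $\theta_t'=(x_t,y_t)$ satisfies, for $t\ge1$,
$$
x_{t+1}=x_t+\alpha b\Big(1-\frac{x_t}{\|\theta_t'\|}\Big)\ge x_t+\frac{\alpha by_t^2}{2\|\theta_t'\|^2}.
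$$
Fact B applies with $a=\alpha\epsilon$ and $\lambda_t=\alpha b/\|\theta_t'\|\le1$. It gives $\|\theta_t'\|^2\le\frac{13}4x_t^2$, and therefore
$$
x_{t+1}^3-x_t^3\ge3x_t^2(x_{t+1}-x_t)\ge\tfrac6{13}\alpha by_t^2 .
$$
Summing with Fact B gives $x_T^3\ge x_1^3+c(\rho\alpha)^3T$ for an absolute $c>0$. Since $x_1\le\rho\alpha$,
$$
x_T-x_1\ge\rho\alpha\big((1+cT)^{1/3}-1\big)=\Omega(\rho\alpha T^{1/3}).
$$

**Case 4: WST of $\ell_2$ and $\ell_\infty$.** Let $b=\rho/2$, $\gamma=1/(20\sqrt T)$ and $\kappa=(1-\gamma)/\sqrt2\in[0.69,0.71]$. Take $d=3$, $\epsilon_2=b$ and $\epsilon_\infty=\kappa b$. Both Euclidean radii are at most $\rho$.

The plane $\theta=(x/\sqrt2,x/\sqrt2,y)$ has orthonormal coordinates $(x,y)$ and contains both runs. On it,
$$
r=b\max\Big\{\sqrt{x^2+y^2},\ (1-\gamma)|x|+\kappa|y|\Big\}.\tag{A.5}
$$
The first piece is strictly larger on both axes away from the origin. Apply Fact A with $z=(b,0)$ and $w=(0,1)$. In units of $\alpha b$, the run on $S$ rests at $(1,0)$, and $\vartheta_2=(1,-1)$.

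While the second piece is strictly larger, $\vartheta_t=(x_t,y_t)$ follows
$$
x_{t+1}=x_t+\gamma,\qquad y_{t+1}=y_t-\kappa\operatorname{sign}(y_t).
$$
After its first step, $y_t$ alternates between $\kappa-1$ and $2\kappa-1$. Thus $0.29\le|y_t|\le1\le x_t$ and $\gamma x_t\le\gamma+\gamma^2T<0.03$. Since $\sqrt{x_t^2+y_t^2}\le x_t+|y_t|/2$, the second piece exceeds the first by at least
$$
(\kappa-\tfrac12)|y_t|-\gamma x_t\ge0.19\cdot0.29-0.03>0 .
$$
So the recursion holds up to time $T$, and the distance is at least $\alpha b\gamma(T-2)=\Omega(\rho\alpha\sqrt T)$.

In higher dimension the radii need not depend on $T$. Take $\rho_2=\rho/2$, $\rho_\infty=\rho$ and $d=4N^2$, where $N=10\lceil2\sqrt T\rceil$. Spread $x$ evenly over $(N-1)^2$ coordinates and $y$ over $(0.7N)^2$ others. The remaining coordinates stay zero. We obtain (A.5) with $\gamma=1/N$ and $\kappa=0.7$, and the same estimates apply.

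**Case 5: $1<p<\infty$ and $p\ne2$.** Take $d=k+1$ and $\rho_p=\rho$. If $q>2$, use the plane $\theta=(x/\sqrt k,\dots,x/\sqrt k,y)$. If $q<2$, use $\theta=(x,y/\sqrt k,\dots,y/\sqrt k)$. The plane is invariant by symmetry, and on it
$$
r=B\,N(\gamma x,y),\qquad N(X,Y)=(|X|^q+|Y|^q)^{1/q},
$$
where $\gamma=k^{-|1/q-1/2|}$ and $\rho/\sqrt2\le B\le\rho$.

Fix $\eta\in(0,1/16]$ with $(4\eta)^{q-1}\le1/(4q)$. Increasing $k$ by one reduces $\gamma^2$ by a factor of at most two. So we can choose $k$ with $\eta/(2T)\le\gamma^2\le\eta/T$.

Apply Fact A with $z=(B\gamma,0)$, and with $w$ in the open positive quadrant such that $\partial_yr(w)=B/2$. In the variables $X=\gamma x/(\alpha B)$ and $Y=y/(\alpha B)$, the run on $S$ rests at $(\gamma^2,0)$. The run $\vartheta_t$ has $0<X_2\le\gamma^2$, $Y_2=-1/2$, and
$$
X_{t+1}=X_t+\gamma^2\big(1-\partial_XN(X_t,Y_t)\big),\qquad Y_{t+1}=Y_t-\partial_YN(X_t,Y_t).
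$$
Consider the region $0\le X\le\eta$, $1/4\le u\le3/4$, and put
$$
g(X,u)=\partial_YN(X,u)=\big(1+(X/u)^q\big)^{-(q-1)/q}.
$$
In this region $(X/u)^{q-1}\le1/(4q)$, which gives
$$
0\le\partial_XN\le\tfrac14,\qquad 1-\eta\le g\le1,\qquad |\partial_Xg|\le1,\qquad 0\le\partial_ug\le\tfrac14 .
$$
Therefore $u\mapsto g(X,u)-u$ is $1$-Lipschitz and has a unique fixed point $u^*(X)\in[1/4,3/4]$. Also $u^*(0)=1/2$, and $u^*$ is $1$-Lipschitz by implicit differentiation.

While $(X_t,|Y_t|)$ lies in the region, we have
$$
|Y_{t+1}|=g(X_t,|Y_t|)-|Y_t|,\qquad \tfrac34\gamma^2\le X_{t+1}-X_t\le\gamma^2.
$$
By induction, for $2\le t\le T$,
$$
X_t\le t\gamma^2\le\eta,\qquad \big||Y_t|-u^*(X_t)\big|\le X_t .
$$
These inequalities give $\big||Y_t|-\tfrac12\big|\le2\eta\le\tfrac18$, so the run never leaves the region. The final distance in the $x$ direction is at least
$$
\alpha B\gamma\big(\tfrac34(T-2)-1\big)\ge\tfrac12\alpha B\gamma T\ge\tfrac14\rho\alpha\sqrt{\eta T}.
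$$

**Case 6: $p=1$.** This case adapts the example of Bassily et al. (2020). Take $d=2T$, $r=\rho\|\theta\|_\infty$, $\theta_0=0$ and $a=\alpha\rho$. Let $z$ have strictly decreasing entries in the interval $\big((1-\frac1{4n})\rho/T,\ \rho/T\big)$. Choose them so that $t(z_j+z_l)\ne\rho$ for all $t\le T$ and all $j,l$. This excludes ties after time $0$.

Let $\tilde z$ have the same entries in reverse order. Obtain $S'$ by replacing one example with $z+n(\tilde z-z)$, which has norm at most one. The mean of $S'$ is $\tilde z$.

By induction, $\theta_t=\alpha tz-a\mathbf 1_{K_t}$ for a set $K_t$, with $K_1=\varnothing$. Indeed, coordinates in $K_t$ are negative and the others are positive. So each later step either removes an element of $K_t$ or adds the smallest index outside it. In particular, $K_T\subseteq\{1,\dots,T\}$.

For $t\ge2T/3$, all entries of $\alpha tz$ exceed $a/2$, so every such step adds an index. Hence $|K_T|\ge\lfloor T/3\rfloor\ge T/4$. By symmetry, the corresponding set for $S'$ lies in $\{T+1,\dots,2T\}$. The outputs differ by at least $3a/4$ on every coordinate in $K_T$, so their distance is at least $\frac38\rho\alpha\sqrt T$.

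Finally, if $\Pi$ contains some $p\notin\{2,\infty\}$, set the other radii to zero and use Case 5 or 6. For AVG this replaces $\rho$ by $\rho/|\Pi|$. ∎

### A.5 Proof of Theorem 6.2

**Construction.** Let $a=\alpha\rho$, and let $z$ be uniform on $\{1,\dots,2n\}$. Below, $V$ ranges over the $n$-element subsets of this set. There are at most $4^T$ of them.

Consider words of length $T$ over an alphabet of size $8^4$. A given word agrees in more than $T/4$ positions with at most $2^T8^{3T}$ words. Greedy selection therefore gives at least $4^T$ words with pairwise agreement at most $T/4$. Regard a word as a set of (position, letter) pairs. With $m=8^4T$, we obtain sets $U_V\subset\{1,\dots,m\}$ such that
$$
|U_V|=T,\qquad |U_V\cap U_{V'}|\le T/4\quad(V\ne V').
$$

Write $\theta=(x,y)\in\mathbb R^m\times\mathbb R^{2n}$. We use positive constants $\nu,\kappa,\mu,\lambda$, chosen sufficiently small in this order and independently of the sample. After choosing $\nu$, fix distinct numbers $b_V\in(0,\alpha\nu/(2n))$. Define
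$$
\begin{aligned}
C_z&=\{x:\langle a\mathbf 1-x,\mathbf 1_{U_V}\rangle\le aT/2\ \text{ for all }V\not\ni z\},\\
\Gamma(\theta)&=\max_V\big\{\langle y,\mathbf 1_V\rangle-\kappa\langle x,\mathbf 1_{U_V}\rangle+b_V\big\}.
\end{aligned}
$$
Let $\Gamma_\mu$ be the Moreau envelope of $\Gamma$ with parameter $\mu$. It is convex and $1/\mu$-smooth, and its Lipschitz constant is at most that of $\Gamma$. Let $\psi(0)=0$ and $\psi'(u)=\frac12\min\{\beta u,1\}$ for $u\ge0$. Set
$$
f(\theta,z)=\psi(\operatorname{dist}(x,C_z))-\nu y_z+\lambda\Gamma_\mu(\theta).
$$
The first term is a Moreau envelope of $\frac12\operatorname{dist}(\cdot,C_z)$. It is convex, $\frac12$-Lipschitz and $\beta/2$-smooth, and its gradient vanishes on $C_z$. So Assumption 3.1 holds for small $\nu$ and $\lambda$.

Start from $y_0=0$ and a vector $x_0$ with distinct entries in $(a,a+\alpha\lambda\kappa)$.

**Selection of a set.** Let $\hat p\in\mathbb R^{2n}$ be the empirical distribution of $S$, and consider the scores
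$$
t\alpha\nu\langle\hat p,\mathbf 1_V\rangle+b_V .
$$
At $t=0$ they have a unique maximizer $V_0$. For every $t\ge1$, their maximizer $V_t$ is the same set $V_*$: among the sets containing the whole sample, the one with the largest $b_V$. The winning margin is at least
$$
g_0=\min\Big\{\frac{\alpha\nu}{2n},\ \min_{V\ne V'}|b_V-b_{V'}|\Big\}>0 .
$$

**The trajectory.** We claim that, for $t\le T$,
$$
y_t=t\alpha\nu\hat p-\alpha\lambda\sum_{s<t}\mathbf 1_{V_s},\qquad
x_t=x_0+\alpha\lambda\kappa\sum_{s<t}\mathbf 1_{U_{V_s}}-a\mathbf 1_{K_t},\tag{A.6}
$$
where $|K_t|=t$ and $|K_t\setminus U_{V_*}|\le\min\{t,3\}$.

Assume this holds at time $t<T$. For small constants, $\|y_t\|_\infty<a/2$, and the entries of $x_t-a\mathbf 1+a\mathbf 1_{K_t}$ lie in $(0,a/32]$. We check the three nonlinear terms of the update.

1. For $V\ne V_*$, we have $\langle a\mathbf 1-x_t,\mathbf 1_{U_V}\rangle\le a(T/4+3)\le aT/2$. Every training example lies in $V_*$, so $x_t\in C_{z_i}$ for all $i$. The distance terms contribute no gradient.

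2. The affine functions defining $\Gamma(\theta_t)$ differ from the scores by at most $\alpha\lambda Tn+2\kappa aT<g_0/4$. Thus $V_t$ wins by at least $g_0/2$. For small $\mu$, it follows that $\nabla\Gamma_\mu(\theta_t)=(-\kappa\mathbf 1_{U_{V_t}},\mathbf 1_{V_t})$.

3. The coordinate of $\theta_t$ with largest magnitude is an $x$-coordinate outside $K_t$. It is unique, because those coordinates are distinct modulo $\alpha\lambda\kappa$. The attack term subtracts $a$ from it. If $t\ge3$, coordinates in $U_{V_*}$ have received at least two increments $\alpha\lambda\kappa$, and all others at most one. Since $|K_t|<|U_{V_*}|$, the selected coordinate then lies in $U_{V_*}$.

This proves (A.6) at time $t+1$.

**The gap.** The estimate in item 1 also holds at time $T$, so the distance terms vanish on the sample. On the other hand,
$$
\langle a\mathbf 1-x_T,\mathbf 1_{U_{V_*}}\rangle\ge a(T-3)-\frac{aT}{32}\ge\frac{aT}2+\frac{aT}5 .
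$$
Hence $\operatorname{dist}(x_T,C_z)\ge a\sqrt T/5$ whenever $z\notin V_*$, an event of probability $1/2$. The terms $\lambda\Gamma_\mu$ and $r_1$ do not depend on $z$. Therefore, for small $\nu$,
$$
R_{\mathcal D}(\theta_T)-R_S(\theta_T)\ge\tfrac12\psi(a\sqrt T/5)-\nu a\ge\tfrac14\psi(a\sqrt T/5).
$$
The theorem follows from $\psi(u)\ge\frac14\min\{\beta u^2,u\}$. ∎
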